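# The Exact Joint Differential Privacy Cost of Coupling Constraints in Large Aggregative Games with Polytopic Strategy Sets and Unbounded Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the privacy budgets needed for generalized Nash equilibrium (GNE) seeking when no bound on the multipliers is public. The games are strongly monotone and aggregative, with smooth strongly convex costs and affine coupling constraints that can all bind. Players belong to finitely many public classes, each with a strategy set $\Omega$ and a constraint matrix $C$. Let $V(\Omega,C)$ be the largest number of decisions that one linear cost selects uniquely as the multipliers vary. We prove that a pure jointly differentially private algorithm can have vanishing worst-case error per player, as the population grows, only if every class has budget at least $\ln V(\Omega,C)$. For polytopic strategy sets, a trusted mediator attains vanishing error with any larger budgets. Thus a firm with box constraints pays $\ln 2$ for each capacity-limited market that it enters, while no finite budget suffices for a disc. If decisions are computed from messages visible to an eavesdropper, no finite budget suffices for any strategy sets.

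## I. Introduction

In an aggregative game with coupling constraints, players compete for shared resources. Standard GNE seeking algorithms coordinate them through multipliers, which act as prices [2], [3]. Prices respond to the players' costs, so they can disclose those costs. This has motivated differential privacy (DP) designs, first without coupling constraints [4] and then with them [1], [5].

Wang [1] proposed a distributed GNE seeking algorithm and reported convergence with a finite cumulative privacy budget. That guarantee has two restrictions. First, adjacent costs must behave alike near the equilibrium, so a change of cost that moves the player's own decision is not covered. Second, the multipliers are confined to a known compact set, a step that [1, Proposition 1] treats as immaterial to privacy. The paper also argues informally that coupling constraints make privacy harder. We ask what can be achieved when both restrictions are lifted, if the error only has to vanish as the population grows.

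The closest positive results use joint DP [6], which protects each player against all the others together. They cover aggregative games without shared constraints [7], matchings [8], separable convex programs [9] and packing problems [10]. The last three assume bounded valuations or take a dual bound as input, and their guarantees apply to arbitrarily small fixed budgets in large markets. The impossibility results of [11] concern polymatrix games, which have no shared constraints.

Two ideas from private learning are relevant when no bound is available. Feldman and Xiao [12] derived pure-DP lower bounds from Littlestone trees. Beimel, Nissim and Stemmer [13] applied the exponential mechanism [14] to the labelings realized on a sample, at a constant cost in privacy. Our lower bounds use the first idea, and our algorithm starts from the second.

The contributions are as follows.

1. We prove that vanishing error under pure joint DP requires every class to have budget at least $\ln V(\Omega,C)$. This holds for all compact convex strategy sets, even with a trusted mediator.
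2. For polytopes, we construct a mediator that attains vanishing error with any larger budgets, for all classes at once and any fixed number of constraints. To our knowledge, this budget region has not been determined before. The main difficulties are that prices are multidimensional and that responses to them are continuous. We handle these with a covering weight on sets of prices and a separation property of aggregate demands.
3. When decisions are computed from observable messages, as in [1], we prove that budget $\epsilon$ forces a worst-case error of at least a constant times $e^{-\epsilon}$ in every large population.

Our adjacency relation is broader than that of [1]. The lower bounds therefore limit extensions of its theorems and do not contradict them. No result of [1] is used.

Sec. II states the problem and the main theorem. Sec. III develops a private market-clearing algorithm. Sec. IV builds the GNE algorithm from it, and Sec. V analyzes that algorithm. Sec. VI proves the lower bounds, Sec. VII gives examples, and Sec. VIII concludes.

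**Notations:** We write $[m]=\{1,\dots,m\}$ and $\bar x=\frac1m\sum_i x_i$. The norm $\|\cdot\|$ is Euclidean, $\Pi_S$ is the projection onto $S$, and $\operatorname{aff}$ is the affine hull. The profile $x_{-i}$ omits player $i$.

## II. Problem Formulation and Preliminaries

### A. On GNE Seeking

Fix $d,n\ge1$ and finitely many classes. Class $k$ has a nonempty compact convex set $\Omega^{(k)}\subset\mathbb R^d$, a matrix $C^{(k)}\in\mathbb R^{n\times d}$, and $m_k$ of the $m$ players. We write $\Omega_i,C_i$ for the data of player $i$'s class. For $I\subseteq[m]$ and a profile $x$ indexed by $I$, put

$$\Omega_I=\prod_{j\in I}\Omega_j,\qquad g(x)=\sum_{j\in I}C_jx_j,\qquad P_I=g(\Omega_I).$$

We call $g(x)$ the *demand*. The feasible set is $\mathcal K=\{x\in\Omega_{[m]}:g(x)\le mc\}$. All these data are public.

Let $D$ be the diameter of $\{0\}\cup\bigcup_k\Omega^{(k)}$, and let $\Delta=D\max_k\|C^{(k)}\|$.

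**Assumption 1.** As $m\to\infty$, $m_k/m\to\pi_k>0$. The capacity $c$ is an interior point of $P=\sum_k\pi_kC^{(k)}\Omega^{(k)}$.

Comparing support functions gives $r_0,\alpha_0>0$ such that, for all large $m$,

$$|I|\ge(1-\alpha_0)m\ \Longrightarrow\ P_I\supseteq\{b:\|b-mc\|\le2r_0m\}.\tag{1}$$

So the constraints are strictly feasible and can all bind. We always take $m$ this large.

**Assumption 2.** The constants $0<\mu\le L$ are public. Each private cost $J_i:\mathbb R^d\times\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and is $\mu$-strongly convex in its first argument. The pseudogradient $F$, with blocks

$$F_i(x)=\nabla_1J_i(x_i,\bar x)+\tfrac1m\nabla_2J_i(x_i,\bar x),$$

is $\mu$-strongly monotone.

Let $\mathbb G_m$ be the set of these games. Their linear cost terms are unrestricted, and hence so are their multipliers. The variational GNE is the unique $x^*\in\mathcal K$ with

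$$\langle F(x^*),x-x^*\rangle\ge0\qquad\text{for all }x\in\mathcal K.\tag{2}$$

An algorithm that gives player $i$ the decision $\hat x_i$ has error

$$\operatorname{err}_m=\sup_{\mathbb G_m}\ \frac1m\,\mathbb E\|\hat x-x^*\|^2.$$

### B. On Differential Privacy

Two games in $\mathbb G_m$ are *$i$-adjacent* if they differ only in $J_i$.

**Definition 1** (joint DP [6], with a budget for each class). An algorithm is jointly private with budgets $(\epsilon_k)$ if

$$\mathbb P[\hat x_{-i}\in S]\le e^{\epsilon_k}\,\mathbb P'[\hat x_{-i}\in S]$$

for every class $k$, every player $i$ in it, all $i$-adjacent games and all measurable $S$. Finite positive budgets are *achievable* if some sequence of such algorithms has $\operatorname{err}_m\to0$.

**Definition 2.** An algorithm is *open with budget $\epsilon$* if $\hat x_i=\psi_i(J_i,\mathcal O)$ for fixed maps $\psi_i$, where the observation $\mathcal O$ satisfies $\mathbb P[\mathcal O\in S]\le e^\epsilon\,\mathbb P'[\mathcal O\in S]$ for all adjacent games and all measurable $S$.

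This is the billboard model of [8]. For a fixed initial state, the decisions in Algorithm 2 of [1] have the form $\psi_i(J_i,\mathcal O)$, with $\mathcal O$ the sequence of messages.

### C. The Main Result

**Definition 3.** The *shadow* of $\theta\in\mathbb R^d$ is the set of points that are the unique minimizer of $\langle\theta+C^T\lambda,\cdot\rangle$ on $\Omega$ for some $\lambda\in\mathbb R^n$. The *shadow number* $V(\Omega,C)\in\{1,2,\dots,\infty\}$ is the supremum over $\theta$ of the size of the shadow. We write $V_k=V(\Omega^{(k)},C^{(k)})$.

The name comes from the shadow-vertex simplex method. If $C$ is injective on $\operatorname{aff}\Omega$, then $V$ is the number of exposed points of $\Omega$. For a polytope, these are its vertices.

**Theorem 1.** Under Assumptions 1 and 2, the following hold.

1. If $(\epsilon_k)$ is achievable, then $\epsilon_k\ge\ln V_k$ for every $k$.
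2. If every $\Omega^{(k)}$ is a polytope and $\epsilon_k>\ln V_k$ for every $k$, then $(\epsilon_k)$ is achievable.
3. There is $a_0>0$ such that, for all large $m$, every open algorithm with budget $\epsilon$ has $\operatorname{err}_m\ge a_0e^{-\epsilon}$.

### D. An Exchange Lemma

From here through Sec. V, all strategy sets are polytopes.

**Lemma 1** (Hoffman [15]). For each matrix $A$ there is $H$ with the following property. If $\{z:Az\le b\}$ is nonempty, then every $z'$ is within $\ell_1$ distance $H\|(Az'-b)_+\|$ of it.

The next lemma uses the sign-conformal decomposition of Cook et al. [16]. Its constant does not depend on $m$.

**Lemma 2.** There is $H$, depending only on the classes, such that for all $I\subseteq[m]$, $x,x'\in\Omega_I$ and $s\in\mathbb R^n$, there are $u$ and $s^\circ$ satisfying:

1. $x+u$ and $x'-u$ belong to $\Omega_I$;
2. $g(u)+s^\circ=0$, and each coordinate of $s^\circ$ lies between $0$ and that of $s$;
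3. $\sum_{j\in I}\|x'_j-x_j-u_j\|\le H\|g(x'-x)+s\|$.

*Proof.* Write $\Omega^{(k)}=\{x:A^{(k)}x\le b^{(k)}\}$. Cover $\mathbb R^d$ by the finitely many polyhedral cones on which every row of $A^{(k)}$ has a fixed weak sign. Fix finitely many unit generators for each cone.

For $j$ in class $k$, write $x'_j-x_j=\sum_e\alpha_{je}e$ with $\alpha_{je}\ge0$, using the generators of one cone. Let $u_j=\sum_et_{ke}\alpha_{je}e$ with $t_{ke}\in[0,1]$. Each coordinate of $A^{(k)}u_j$ lies between $0$ and that of $A^{(k)}(x'_j-x_j)$. This gives statement 1 for any such $t$.

Let $\bar\alpha_{ke}$ be the sum of $\alpha_{je}$ over the players of class $k$ in $I$. Consider the system in $(\zeta,s^\circ)$ given by

$$0\le\zeta\le\bar\alpha,\qquad \min(0,s)\le s^\circ\le\max(0,s),\qquad \sum_{k,e}\zeta_{ke}C^{(k)}e+s^\circ=0.$$

Zero solves it, and its matrix depends only on the classes. The point $(\bar\alpha,s)$ can violate only the equation, with residual $g(x'-x)+s$. Lemma 1 gives a solution with $\|\bar\alpha-\zeta\|_1\le H\|g(x'-x)+s\|$. Take $t_{ke}=\zeta_{ke}/\bar\alpha_{ke}$, with $0/0=0$. ∎

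## III. Differentially-Private Market Clearing

Our building block is a market in which each player chooses from a finite menu. Prices in this section range over all of $\mathbb R^n$.

Fix an integer $Q\ge1$ and constants $M,\rho>0$. The *menu* $\mathcal M_j$ consists of all averages of $Q$ vertices of $\Omega_j$, with repetition allowed. A *table* is a function $\varphi_j:\mathcal M_j\to\mathbb R$. At price $\lambda$, item $a$ costs $\varphi_j(a)+\langle\lambda,C_ja\rangle$. Let $U_j(a)$ be the set of prices at which $a$ has least cost.

**Definition 4.** A table $\varphi_j$ is *regular* if:

- **(R1)** for some $\theta_0,\theta$, we have $|\varphi_j(a)-\theta_0-\langle\theta,a\rangle|<M$ on $\mathcal M_j$;
- **(R2)** at every price, the points $C_ja$, indexed by the items whose cost is within $\rho$ of the least, are affinely independent.

A family of tables is *generic* if the following holds at every price and for every choice of optimal items $y_j$. The vectors $C_j(a-y_j)$, indexed by the pairs $(j,a)$ with $a\ne y_j$ also optimal for $j$, are linearly independent.

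For $y\in\prod_{j\in I}\mathcal M_j$, define

$$S_y=\bigcap_{j\in I}U_j(y_j),\qquad \mathcal Y_I=\{y:S_y\ne\emptyset\}.$$

One further player can cut $S_y$ into a number of pieces that grows with $Q$. Giving all pieces equal weight would therefore not yield a fixed budget. We use a discrete analogue of Hausdorff content instead.

Let $\mathcal W$ be the set of all points $C^{(k)}v$ with $v$ a vertex of $\Omega^{(k)}$, and let $N=|\mathcal W|$. Assumption 1 gives $N\ge2$. For $u\in\mathcal W$, put $p_u(\lambda)=\lfloor2\langle\lambda,u\rangle/\rho\rfloor$.

A set $A\subseteq\mathbb R^n$ is an *$s$-tube* if $\mathcal W$ can be partitioned into $s$ nonempty blocks so that $p_u-p_{u'}$ is constant on $A$ whenever $u,u'$ share a block. For an integer $R\ge2$, define

$$w(S)=\min\Big\{\sum_lR^{s_l}:\ S\text{ is covered by finitely many sets }A_l,\text{ where }A_l\text{ is an }s_l\text{-tube}\Big\}.$$

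The weight $w$ is monotone and subadditive, and $w(\emptyset)=0$. Since $\mathbb R^n$ is an $N$-tube, $1\le w(S)\le R^N$ for nonempty $S$.

---

**Algorithm 1: Market clearing without a price bound**

Input: a generic family of regular tables and a target $b\in P_{[m]}$. Put $\beta=m^{-1/2}$.

a) Draw $y\in\mathcal Y_{[m]}$ with probability proportional to
$$W(y)=w(S_y)\,e^{-\beta\|g(y)-b\|}.$$

b) Send $y_j$ to player $j$ alone.

---

We use the same formula for $W$ on $\mathcal Y_I$, and put $Z_I=\sum_{y\in\mathcal Y_I}W(y)$. Implicit constants in this section may depend on the public data and on $Q,M,\rho,R$. They do not depend on $m$, $b$ or the tables.

### A. Accuracy Analysis

A *strict price* for $y$ is a price at which each $y_j$ is the only optimal item. The strict prices for $y$ form a convex set. Let $\mathcal D$ be the finite set of nonzero vectors $C^{(k)}(a-a')$, with $a,a'$ in the menu of class $k$.

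**Lemma 3.** There is $\kappa>0$, depending only on the classes and $Q$, such that the following hold for generic tables and every $I$.

1. Every $y\in\mathcal Y_I$ has a strict price.
2. Every point of $P_I$ is within $n\Delta$ of $g(y)$ for some $y\in\mathcal Y_I$.
3. Let $E$ be $\mathbb R^n$ or the orthogonal complement of a vector in $\mathcal D$. If distinct $y,y'\in\mathcal Y_I$ have strict prices $\lambda,\lambda'$ with $\lambda'-\lambda\in E$, then $\|\Pi_E(g(y)-g(y'))\|\ge\kappa$.

*Proof.* For statement 1, take $\lambda\in S_y$. By genericity, some $e$ has $\langle e,C_j(a-y_j)\rangle=1$ for all tied pairs $(j,a)$. A small step along $e$ gives a strict price.

For statement 2, assign each player a distribution on its menu. Minimize the expected sum of table values, subject to the expected demand being the given point. By linear programming duality, optimal distributions are supported on the optimal items at some price. By genericity, at most $n$ players have ties there. Choose each $y_j$ in the support of its distribution.

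For statement 3, adding the two strict optimality inequalities gives

$$\langle\lambda'-\lambda,\,C_j(y_j-y'_j)\rangle>0\qquad\text{whenever }y_j\ne y'_j.$$

Consider the pairs $(E,\mathcal D')$, with $\emptyset\ne\mathcal D'\subseteq\mathcal D$, for which some unit vector of $E$ has positive inner product with every member of $\mathcal D'$. Fix one such vector for each pair. Let $\kappa$ be the least of the finitely many resulting inner products. The vector $e$ fixed for $\mathcal D'=\{C_j(y_j-y_j'):y_j\ne y_j'\}$ satisfies $\langle e,g(y)-g(y')\rangle\ge\kappa$. ∎

A $\kappa$-separated set $X\subset E$ has $O((l/\beta)^{\dim E})$ points of norm at most $l/\beta$, for each $l\ge1$. Summing over shells gives

$$\sum_{z\in X}(1+\beta\|z\|)e^{-\beta\|z\|}=O(\beta^{-\dim E}).\tag{3}$$

**Theorem 2.** For large $m$ and $|I|\ge m-1$, we have $1/Z_I=O(\beta^n)$. The output of Algorithm 1 satisfies $\mathbb E\|g(y)-b\|=O(\sqrt m)$.

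*Proof.* Choose $b'\in P_I$ within $\Delta$ of $b$. Shrink $P_I$ about $b'$ by the factor $1/(\beta m)$. The resulting subset of $P_I$ lies within $\Delta/\beta$ of $b'$. By (1), its volume is at least a constant times $\beta^{-n}$.

By Lemma 3(2), this subset is covered by balls of radius $n\Delta$ centered at points $g(y)$. Hence at least a constant times $\beta^{-n}$ profiles satisfy $\beta\|g(y)-b\|\le(n+2)\Delta$. Since $w(S_y)\ge1$, the first claim follows.

Lemma 3(3) with $E=\mathbb R^n$, together with (3), gives $\sum_yW(y)\|g(y)-b\|=O(\beta^{-n-1})$. Divide by $Z_{[m]}$. ∎

### B. Differential-Privacy Analysis

The next lemma shows that one player can multiply the weight of a set by little more than its shadow number, however large its menu is.

**Lemma 4.** There is $K$, depending only on the classes and $Q,M,\rho$, with the following property. For $R>K$, every regular table of a player $i$ in class $k$, and every $S\subseteq\mathbb R^n$,

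$$w(S)\le\sum_{a\in\mathcal M_i}w(S\cap U_i(a))\le V_k'\,w(S),\qquad V_k'=\frac{V_k}{1-K/R}.$$

*Proof.* Denote the sum by $\Sigma(S)$. The sets $U_i(a)$ cover $\mathbb R^n$, which gives the first inequality. Since $\Sigma$ is monotone and subadditive, it suffices to prove $\Sigma(A)\le V_k'R^s$ for every $s$-tube $A$.

Write $C=C_i$. The inequality in (R1) is strict, so we may perturb $\theta$ to take distinct values at the vertices of $\Omega_i$. For a vertex $v$, put

$$\ell_v(\lambda)=\langle\theta+C^T\lambda,v\rangle.$$

Suppose that $a=\frac1Q\sum_lv_l$ is optimal at $\lambda$. Comparing $a$ with a vertex that minimizes $\ell$, and using (R1), gives

$$\ell_{v_l}(\lambda)\le\min_v\ell_v(\lambda)+2QM\qquad\text{for every }l.\tag{4}$$

Let $\kappa_0$ be the least positive distance from a point of $\mathcal W$ to the affine hull of a nonempty subset of $\mathcal W$. Put

$$M_1=2QM+\rho,\qquad T=2M_1/\kappa_0,\qquad M_2=M_1+T\Delta.$$

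The partition that defines $A$ divides the vertices into blocks through $v\mapsto Cv$. For $v,v'$ in one block, $\ell_v-\ell_{v'}$ varies by less than $\rho$ on $A$. Let

$$A^\circ=\{\lambda\in A:\ |\ell_v(\lambda)-\ell_{v'}(\lambda)|>M_2\text{ for all }v,v'\text{ in different blocks}\}.$$

At $\lambda\in A^\circ$, all vertices within $M_2$ of the minimum of $\ell$ lie in one block. We say that this block *leads* at $\lambda$.

*Step 1: at most $V_k$ items are optimal somewhere on $A^\circ$.*

Fix a block $B$ that leads at some $\lambda_0\in A^\circ$. Let $\mathcal M_B$ be the set of items that are optimal at some point of $A^\circ$ where $B$ leads. Let $B_0$ be the set of vertices within $M_1$ of the minimum at $\lambda_0$. By (4) and the bound on variation within a block,

$$\mathcal M_B\subseteq\operatorname{conv}B_0\subseteq\operatorname{conv}B.$$

The cost difference of two items in $\operatorname{conv}B$ also varies by less than $\rho$ on $A$. Comparing with an item optimal at $\lambda_0$ shows that every item of $\mathcal M_B$ is within $\rho$ of optimal there. By (R2), the points $Ca$, $a\in\mathcal M_B$, are affinely independent.

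Let $E_B$ be the set of vertices that uniquely minimize $\ell$ somewhere in the closed ball of radius $T$ about $\lambda_0$. Since $M_2\ge T\Delta$, we have $E_B\subseteq B$. Prices with a unique minimizer are dense, by the choice of $\theta$. Hence, at every point of the ball, some member of $E_B$ minimizes $\ell$.

We claim that $CB_0\subseteq\operatorname{aff}(CE_B)$. Otherwise there are $v\in B_0$ and a unit vector $e$ with $\langle e,Cv'-Cv\rangle\ge\kappa_0$ for all $v'\in E_B$. At $\lambda_0+Te$, we would then have

$$\ell_{v'}-\ell_v\ge-M_1+T\kappa_0>0\qquad\text{for all }v'\in E_B,$$

which is a contradiction.

Affine independence now gives $|\mathcal M_B|\le|E_B|$. The sets $E_B$ are disjoint subsets of the shadow of $\theta$. Therefore $\sum_B|\mathcal M_B|\le V_k$, and $\Sigma(A^\circ)\le V_kR^s$.

*Step 2: induction on $s$.*

If $s=1$, then $A=A^\circ$ and we are done. Otherwise, each $\lambda\in A\setminus A^\circ$ has $|\ell_v(\lambda)-\ell_{v'}(\lambda)|\le M_2$ for some $v,v'$ in different blocks. For a fixed pair, this leaves at most $4M_2/\rho+3$ values of $p_{Cv}-p_{Cv'}$. Fixing that value merges two blocks.

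Thus $A\setminus A^\circ$ is covered by at most $K$ sets that are $(s-1)$-tubes, where $K$ is $4M_2/\rho+3$ times the largest number of vertex pairs in a class. By induction,

$$\Sigma(A)\le V_kR^s+KV_k'R^{s-1}=V_k'R^s.\qquad∎$$

Normalizing the weights could cost a second factor $V_k'$. This does not happen, because one player cuts only a vanishing fraction of the total weight.

**Theorem 3.** Let $R>K$. Suppose that two inputs to Algorithm 1 differ only in the table of a player $i$ in class $k$. Then the probabilities of any value of $y_{-i}$ differ by a factor of at most $V_k'(1+O(m^{-1/2}))$.

*Proof.* Let $I=[m]\setminus\{i\}$ and fix one of the inputs. For $y\in\mathcal Y_I$, put $r(y)=\Sigma(S_y)/w(S_y)$. By Lemma 4, $1\le r(y)\le V_k'$. Since $\|C_ia\|\le\Delta$,

$$e^{-\beta\Delta}r(y)W(y)\le\sum_aW(y,a)\le e^{\beta\Delta}r(y)W(y).\tag{5}$$

If $r(y)\ne1$, then $y$ has two extensions $(y,a),(y,a')\in\mathcal Y_{[m]}$. Both have strict prices. The segment between these prices consists of strict prices for $y$, and it crosses the hyperplane

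$$\{\lambda:\ \varphi_i(a)-\varphi_i(a')+\langle\lambda,C_i(a-a')\rangle=0\}.$$

Fix $a,a'$, and let $E$ be the direction space of this hyperplane. By Lemma 3(3), the points $\Pi_E(g(y)-b)$ of all such $y$ are $\kappa$-separated. By (3), these profiles have total weight $O(\beta^{-(n-1)})$.

Summing over the pairs $a,a'$ and using Theorem 2 gives $\sum_yr(y)W(y)=(1+O(\beta))Z_I$. Then (5) yields

$$(1-O(\beta))\frac{W(y)}{Z_I}\le\mathbb P[y_{-i}=y]\le V_k'(1+O(\beta))\frac{W(y)}{Z_I}.$$

Neither $\mathcal Y_I$ nor $W(y)/Z_I$ depends on player $i$'s table, which proves the claim. ∎

## IV. Differentially-Private GNE Seeking

To use Algorithm 1 in a game, the mediator first publishes estimates of the equilibrium aggregate and demand. Both have low sensitivity, even though the multipliers need not.

**Lemma 5.** The equilibria $x,x'$ of adjacent games satisfy $\mu\|x-x'\|^2\le3LD(D+H\Delta)$.

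*Proof.* Let the games be $i$-adjacent. Apply Lemma 2 to the players other than $i$, with $s=g(x)-g(x')$ computed over all players. The residual in Lemma 2(3) is $C_i(x_i-x_i')$, whose norm is at most $\Delta$.

Set $u_i=0$. Each coordinate of $g(x+u)$ and of $g(x'-u)$ lies between those of $g(x)$ and $g(x')$. Hence both profiles belong to $\mathcal K$. The two pseudogradients agree outside block $i$, so (2) gives $\langle F(x')-F(x),u\rangle\le0$. Since $\|F_j(x')-F_j(x)\|\le3LD$ for every $j$,

$$\mu\|x'-x\|^2\le\langle F(x')-F(x),x'-x-u\rangle\le3LD(D+H\Delta).\qquad∎$$

By Cauchy–Schwarz, the vector $(\bar x^*,g(x^*)/m)$ therefore has $\ell_1$ sensitivity at most $A_0/\sqrt m$, for a public constant $A_0$.

Let $\nu$ be the largest menu size, and set

$$M=LD^2+2,\qquad \rho=(2^{\nu+2}\nu Q)^{-1}.$$

**Lemma 6.** Let each $f_j:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient. The vectors $\xi_j\in[0,1/Q]^{\mathcal M_j}$ for which the table $f_j+\xi_j$ is regular fill at least half of that cube. If the $\xi_j$ are drawn independently and uniformly from these sets, the tables are almost surely generic.

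*Proof.* Taylor expansion at zero gives (R1) for every $\xi_j$ in the cube.

For each set of items with affinely dependent images, fix coefficients with $\sum_at_a=0$, $\sum_at_aC_ja=0$ and $\sum_a|t_a|=1$. If all these items are within $\rho$ of optimal at some price, then

$$\Big|\sum_at_a\big(f_j(a)+\xi_j(a)\big)\Big|\le\rho.$$

Some $|t_a|$ is at least $1/\nu$, so this holds on at most a fraction $2\rho\nu Q$ of the cube. A union bound over at most $2^\nu$ sets proves the first claim.

For each of the finitely many linearly dependent families $\{C_j(a-y_j)\}$, fix a nontrivial relation with coefficients $t_{ja}$. If this family is tied at some price, then $\sum t_{ja}(\varphi_j(a)-\varphi_j(y_j))=0$, where $\varphi_j=f_j+\xi_j$. This is a nontrivial linear equation in variables that have a joint density, so it has probability zero. ∎

---

**Algorithm 2: Jointly private GNE seeking without a multiplier bound**

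Parameters: integers $Q\ge1$ and $R>K$, and $\epsilon_0>0$.

a) Compute $x^*$. Add independent Laplace noise of scale $A_0/(\epsilon_0\sqrt m)$ to each coordinate of $(\bar x^*,g(x^*)/m)$, obtaining $(\hat\sigma,\hat b)$. Put $b=\Pi_{P_{[m]}}(m\hat b)$.

b) For each player $j$, define
$$f_j(x)=J_j(x,\hat\sigma)+\tfrac1m\langle\nabla_2J_j(0,0),x\rangle,$$
and draw the table $\varphi_j=f_j+\xi_j$ as in Lemma 6.

c) Run Algorithm 1 on these tables and $b$. Player $j$ receives $\hat x_j=y_j$.

---

## V. Accuracy and Privacy Analysis of Algorithm 2

**Theorem 4.** Under Assumptions 1 and 2, with polytopic strategy sets and large $m$, Algorithm 2 has

$$\operatorname{err}_m\le A_1Q^{-1/2}+O(m^{-1/2}),$$

and it is jointly private with budgets

$$\epsilon_0+\ln V_k-\ln(1-K/R)+O(m^{-1/2}).$$

Here $A_1$ depends only on the classes, $\mu$ and $L$. The implicit constants depend on the public data and on $Q,R,\epsilon_0$.

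*Proof.* We begin with accuracy. Take $\lambda\in S_y$, and let $z_j$ minimize $G_j=f_j+\langle\lambda,C_j\,\cdot\,\rangle$ on $\Omega_j$.

We compare $y_j$ with $z_j$ by Maurey's sampling argument [17]. Let $a$ be the average of $Q$ independent random vertices, each with mean $z_j$. Smoothness gives $\mathbb E\,G_j(a)\le G_j(z_j)+LD^2/(2Q)$. Also $G_j(y_j)\le G_j(a)+1/Q$ for every item $a$. Strong convexity then gives

$$\|y_j-z_j\|^2\le\frac{LD^2+2}{\mu Q}.\tag{6}$$

Next apply Lemma 2 to $x^*$ and $z$, with $s=0$. Then $g(u)=0$, so (2) gives $\langle F(x^*),u\rangle\ge0$. Optimality of the $z_j$ gives $\sum_j\langle\nabla f_j(z_j),u_j\rangle\le0$, because the price terms cancel. Moreover,

$$\|F_j(x^*)-\nabla f_j(x_j^*)\|\le L\|\hat\sigma-\bar x^*\|+2LD/m.\tag{7}$$

Splitting $z-x^*$ into $u$ and the remainder, we obtain

$$\begin{aligned}\mu\|z-x^*\|^2&\le\sum_j\langle\nabla f_j(z_j)-\nabla f_j(x_j^*),\,z_j-x_j^*\rangle\\&\le mLD\|\hat\sigma-\bar x^*\|+2LD^2+LDH\|g(z)-g(x^*)\|.\end{aligned}\tag{8}$$

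The last norm is at most

$$\|g(z)-g(y)\|+\|g(y)-b\|+\|b-g(x^*)\|.$$

By (6), the first term is at most $mQ^{-1/2}$ times a constant that depends only on the classes, $\mu$ and $L$. The second has expectation $O(\sqrt m)$ by Theorem 2. So does the third, by the choice of noise and nonexpansiveness of the projection. Finally, $\mathbb E\|\hat\sigma-\bar x^*\|=O(m^{-1/2})$. Combining (6) and (8) proves the error bound.

For privacy, take two $i$-adjacent games. The densities of $(\hat\sigma,\hat b)$ differ by a factor of at most $e^{\epsilon_0}$, as in the Laplace mechanism [18]. Given this pair, the other players' tables have the same law in both games and are independent of player $i$'s table. Condition on them as well. Theorem 3 applies to almost every pair of tables for player $i$. Integrating gives the stated budgets. ∎

*Proof of Theorem 1(2).* Let $\epsilon_0=\frac13\min_k(\epsilon_k-\ln V_k)$. For each $Q$, choose $R$ with $-\ln(1-K/R)\le\epsilon_0$. By Theorem 4, there is $m_Q$ such that, for all $m\ge m_Q$, Algorithm 2 meets the budgets and has error at most $(A_1+1)Q^{-1/2}$. Let $Q$ grow slowly enough with $m$ that $m\ge m_Q$. For the finitely many remaining $m$, use a constant output. ∎

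**Remark 1.** For fixed parameters, the expected constraint violation is $O(\sqrt m)$. By (1), some public profile has slack of order $m$ in every constraint. Mixing the output with this profile, with weight $m^{-1/4}$ on the latter, preserves privacy. It also makes the output feasible with probability $1-O(m^{-1/4})$.

**Remark 2.** A public multiplier bound $\Lambda\ge1$ changes the answer. After step a), use the exponential mechanism to publish a price from a $1/m$-net of the ball of radius $\Lambda$. Take the score $\|g(z(\lambda))-b\|$, which has sensitivity $\Delta$, and let player $j$ play the minimizer $z_j(\lambda)$ of $G_j$.

By (7) and strong convexity, the net point nearest the true multiplier has expected score $O(\sqrt m)$. Then (8) gives error $O(m^{-1/2}+m^{-1}\ln(m\Lambda))$. So when $\ln\Lambda=o(m)$, an open algorithm attains vanishing error with any positive budget.

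## VI. Lower Bounds

The strategy sets are now arbitrary compact convex sets. All the games we construct have costs

$$J_j=\tfrac\mu2\|x_j\|^2+\langle\vartheta_j,x_j\rangle,$$

and they belong to $\mathbb G_m$ for every choice of the linear terms $\vartheta_j$. Player $j$'s *response* to a price $\lambda$ is $\Pi_{\Omega_j}[-(\vartheta_j+C_j^T\lambda)/\mu]$. If $\lambda\ge0$ and the responses have demand $mc$, then they satisfy (2).

### A. A Tree of Prices

Fix a class $(\Omega,C)$ and $q\ge2$ distinct points $v_a$, $a\in\mathbb Z_q$, in the shadow of some $\theta$. Let $\lambda_a$ be a price that selects $v_a$, and let $\gamma$ be the least distance between two of these points. To *decode* a decision is to take the index of the nearest $v_a$, with ties broken in a fixed way.

**Lemma 7.** Fix a depth $T$, a tolerance $\tau>0$ and a radius $\varrho\ge0$. For words $\omega\in\mathbb Z_q^T$, there are prices $\lambda(\omega)$ and vectors $\theta_1,\dots,\theta_T$ such that:

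1. $\theta_l$ depends only on $\omega_1,\dots,\omega_{l-1}$;
2. every $\lambda$ within $\varrho$ of $\lambda(\omega)$ is nonnegative;
3. at every such $\lambda$, the response with linear term $\theta_l$ is within $\tau$ of $v_{\omega_l}$.

*Proof.* Let $s_l=\Gamma^{T+1-l}$, and put

$$\lambda(\omega)=\lambda^0+\sum_{l=1}^Ts_l\lambda_{\omega_l},\qquad \theta_l=s_l\theta-C^T\Big(\lambda^0+\sum_{j<l}s_j\lambda_{\omega_j}\Big).$$

The response minimizes

$$\frac{\mu}{2s_l}\|x\|^2+\frac1{s_l}\langle\theta_l+C^T\lambda,x\rangle.$$

The vector $\lambda^0$ cancels here. As $\Gamma\to\infty$, this function tends to $\langle\theta+C^T\lambda_{\omega_l},x\rangle$, uniformly over $x\in\Omega$, $\omega$, $l$ and the allowed $\lambda$. The limit has the unique minimizer $v_{\omega_l}$, so compactness gives statement 3 for large $\Gamma$. Then choose $\lambda^0$ large enough for statement 2. ∎

### B. Proof of Theorem 1(1)

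Suppose that $\epsilon_1<\ln V_1$, relabeling the classes if necessary. Choose $q>e^{\epsilon_1}$ points in one shadow of class 1, and let $\bar v$ be their mean. Put $\bar\epsilon=\max_k\epsilon_k$.

*Step 1: the games.* By Assumption 1, $c=\sum_k\pi_kC^{(k)}x^{(k)}$, with each $x^{(k)}$ in the relative interior of $\Omega^{(k)}$. Choose $\alpha\in(0,1)$ so that $x^{(1)}=\alpha\bar v+(1-\alpha)x'$, with $x'$ also in the relative interior.

A compact convex set is the closed convex hull of its exposed points (Straszewicz's theorem; see [19, Sec. 18]). Hence $x'$ and all the $x^{(k)}$ are finite convex combinations of exposed points.

Choose $\eta\in(0,1)$ so small that

$$\chi=\ln q-\epsilon_1-\frac{\bar\epsilon\eta}{\alpha(1-\eta)\pi_1}>0.$$

Put $t=\lfloor\alpha(1-\eta)m_1\rfloor$, and apply Lemma 7 with $T=t$, $\tau=1/m$ and $\varrho=0$. Draw $\omega$ uniformly. Call it *typical* if every letter occurs $t/q\pm t^{2/3}$ times, which has probability $1-o(1)$.

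Divide the players into three groups.

- There are $t$ *probes* in class 1, numbered $1,\dots,t$. Probe $l$ has linear term $\theta_l$.
- There are $\lceil\eta m_k\rceil$ *adjusters* in each class $k$.
- All other players are *anchored*. Assign them exposed points whose average is $x'+o(1)$ in class 1 and $x^{(k)}+o(1)$ in each other class.

Give each anchored player a large multiple of a linear term that is uniquely minimized at its point. Choose the multiple so that the response is within $1/m$ of that point at all the finitely many prices $\lambda(\omega)$. These terms do not depend on $\omega$.

For typical $\omega$, the probes and anchored players have total demand $(1-\eta)mc+o(m)$ at $\lambda(\omega)$. The adjusters' set of possible demands, divided by $\eta m$, converges to $P$. So for large $m$ they have decisions $x_j$ that bring the total to exactly $mc$. Give adjuster $j$ the linear term $-\mu x_j-C_j^T\lambda(\omega)$, which makes $x_j$ its response. In the resulting game $\mathcal P(\omega)$,

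$$\|x_l^*-v_{\omega_l}\|\le1/m\qquad\text{for every probe }l.\tag{9}$$

For other $\omega$, give the adjusters zero linear terms.

*Step 2: every error pattern is unlikely.* Let $\hat\omega_l$ be the decoded output of probe $l$, and fix $z\in\mathbb Z_q^t$. Obtain $\mathcal P_l$ from $\mathcal P(\omega)$ by setting to zero the linear terms of all adjusters and of probes $l+1,\dots,t$. Let

$$h_l=\mathbb P\big[\hat\omega_j=\omega_j+z_j\text{ for all }j\le l\text{ in a run on }\mathcal P_l\big],\qquad h_0=1,$$

where the probability includes the choice of $\omega$.

The game $\mathcal P_l$ depends only on $\omega_1,\dots,\omega_{l-1}$. Given these letters and the whole run, the equation for $j=l$ therefore holds with probability $1/q$. The other equations do not involve probe $l$'s output, and $\mathcal P_l,\mathcal P_{l-1}$ are $l$-adjacent. Joint privacy gives

$$h_l\le\frac{e^{\epsilon_1}}q\,h_{l-1}.\tag{10}$$

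Now restore the $\eta m+O(1)$ adjusters one at a time. The event does not involve their outputs, so each costs a factor of at most $e^{\bar\epsilon}$. In a run on $\mathcal P(\omega)$,

$$\mathbb P[\hat\omega-\omega=z]\le e^{\bar\epsilon(\eta m+O(1))}(e^{\epsilon_1}/q)^t=e^{-(\chi-o(1))t}.$$

*Step 3: counting patterns.* For $0<\zeta\le1/2$, at most $(eq/\zeta)^{\zeta t}$ patterns have at most $\zeta t$ nonzero entries. Choose $\zeta$ with $\zeta\ln(eq/\zeta)<\chi$. Then, with probability $1-o(1)$, the word is typical and more than $\zeta t$ probes are decoded wrongly.

By (9), each of these probes is at least $\gamma/2-1/m$ from its equilibrium decision. Hence

$$\liminf_{m\to\infty}\operatorname{err}_m\ge\zeta\alpha(1-\eta)\pi_1\gamma^2/4>0.\qquad∎$$

### C. Proof of Theorem 1(3)

This proof adapts the obstruction to learning thresholds under pure DP [12].

By Assumption 1, there are a class $k$ and a price $\lambda$ for which $\langle\lambda,C^{(k)}\,\cdot\,\rangle$ is not constant on $\Omega^{(k)}$. For almost every sufficiently small $\theta$, the two linear costs $\theta\pm(C^{(k)})^T\lambda$ have unique and distinct minimizers. So Lemma 7 applies to this class with $q=2$.

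Fix $0<\alpha<\min\{\alpha_0,\pi_k,r_0/\Delta\}$. Apply the lemma with

$$T=\lceil8(\epsilon m+1)\rceil,\qquad\tau=\gamma/4,\qquad\varrho=\mu D^2/r_0.$$

Draw $\omega$ uniformly and choose $\lfloor\alpha m\rfloor$ probes in class $k$. Each probe $j$ draws an independent uniform level $l_j\in[T]$ and has linear term $\theta_{l_j}$. Every other player $j$ has linear term $-C_j^T\lambda(\omega)$.

*Step 1: the equilibrium.* Let $x$ minimize the total cost on $\Omega_{[m]}$ subject to $g(x)=mc$. By (1), this problem has a multiplier, which we write as $\lambda(\omega)+\upsilon$.

The demand of the players who are not probes is within $r_0m$ of $mc$. If $\upsilon\ne0$, then (1) gives them a profile $x'$ that changes their demand by $-r_0m\upsilon/\|\upsilon\|$. Summing their optimality conditions

$$\langle\mu x_j+C_j^T\upsilon,\,x_j'-x_j\rangle\ge0$$

gives $\|\upsilon\|\le\varrho$. So the multiplier is nonnegative, $x=x^*$, and probe $j$ is within $\gamma/4$ of $v_{\omega_{l_j}}$.

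*Step 2: the error of one probe.* Fix a probe $j$. Let $B(\omega,o)$ count the levels $l$ at which $\psi_j$, given linear term $\theta_l$ and observation $o$, does not decode to $\omega_l$. For fixed $o$, Lemma 7(1) shows that this count is binomial with parameters $T$ and $1/2$. By Hoeffding's inequality, it is below $T/4$ with probability at most $e^{-T/8}$.

Let $\mathcal O'$ be the observation when probe $j$'s linear term is replaced by zero. Given $\omega$, its law is at most $e^{\epsilon m}$ times the law obtained when all linear terms are zero. Hence

$$\mathbb P[B(\omega,\mathcal O')<T/4]\le e^{\epsilon m-T/8}<1/2.$$

The level $l_j$ is independent of $(\omega,\mathcal O')$. So probe $j$ would be decoded wrongly with probability at least $1/8$ if it used $\mathcal O'$. By privacy, this probability is at least $e^{-\epsilon}/8$ with the true observation.

A wrong decoding places the output at least $\gamma/4$ from $x_j^*$. Summing over the probes gives $\operatorname{err}_m\ge\alpha\gamma^2e^{-\epsilon}/256$ for large $m$. ∎

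## VII. Examples

**Nash–Cournot constraints.** In the game simulated in [1], firm $i$ chooses from a box with $n_i$ nontrivial coordinates, one for each market it enters. Its matrix $C_i$ is the identity on those coordinates, so its shadow number is $2^{n_i}$. With these constraint data and Assumptions 1 and 2, the critical budget of firm $i$ is $n_i\ln2$. By Theorem 1(1), larger finite budgets for the other classes cannot reduce it.

**Other strategy sets.** The table lists further values. For the finite entries, achievability assumes that the other classes are also polytopes.

| Strategy set $\Omega$ | Matrix $C$ | Critical budget |
|---|---|---|
| Any polytope | $0$ | $0$ |
| Simplex $\{x\in\mathbb R_+^n:\mathbf 1^Tx\le1\}$ | $I_n$ | $\ln(n+1)$ |
| Cube $[0,1]^n$ | $I_n$ | $n\ln2$ |
| Cube $[0,1]^d$ | $\mathbf 1^T$ | $\ln(d+1)$ |
| $\operatorname{conv}\{(s,s^2):s\in[q]\}$ | $(1,0)$ | $\ln q$ |
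| Unit disc | $(1,0)$ | $\infty$ |

For the fourth row, distinct points of a shadow have distinct images under $C$, so $V\le d+1$. The vector $\theta=(1,\dots,d)$ attains this value. For the last two rows, take $\theta=(0,1)$.

The first row shows that coupling through the aggregate alone imposes no minimum budget. The last two rows show that a single coupling constraint can impose an arbitrarily large one, or rule out every finite budget.

## VIII. Conclusions

Without a public multiplier bound, vanishing error under pure joint DP requires each class to have a budget of at least the logarithm of its shadow number. For polytopic strategy sets, a trusted mediator can come arbitrarily close to all these values at once. No finite budget suffices when decisions are computed from observable messages. These results quantify the extra difficulty that [1] attributes to coupling constraints, and they show that a multiplier bound matters for privacy once arbitrary changes of cost are protected.

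The results are worst-case and asymptotic. The hard games have exponentially large prices, which Remark 2 shows is unavoidable for polytopes. We make no claim that Algorithm 2 is computationally practical, and we have not settled the boundary case $\epsilon_k=\ln V_k$.
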